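# What Is One More Model Worth? Sharp Laws for the Growth of Ensemble Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bias-variance-diversity decomposition of Wood et al. (2023), enlarging a homogeneous ensemble leaves the average bias and variance fixed, while diversity climbs towards the variance. We ask how abruptly it can climb: *what fraction of the variance can the $n$th member cancel?* For squared loss the answer is of order $1/n^2$. For Bregman losses in $d$ dimensions and exchangeable members, we show that the worst case is exactly $\min\{1,d/(n-1)\}$. Independence lowers this to $\Theta(\sqrt d/n)$ for $n\ge2d$. For cross-entropy with $k$ classes and independent members, it is $\Theta(\min\{1,(\ln k)/n\})$. The bounds need no smoothness, boundedness or higher moments, and the first comes from an extension of Popoviciu's inequality to all convex functions on $\mathbb R^d$. If the number of classes is unrestricted, every nondecreasing diversity curve can be approximated.

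## 1. Introduction

Anyone who builds an ensemble must decide when to stop adding models. Intuition on this point comes from squared loss, where the $n$th independent member cancels a fraction $1/(n(n-1))$ of the variance. Most of the benefit comes early, and two members reveal the whole curve.

Other losses can behave differently. Take three classifiers that predict the cyclic shifts of $(\delta,\frac{1-\delta}2,\frac{1-\delta}2)$, with $\delta=10^{-6}$. Add them in random order and average their logits. Whatever the label, the second member lowers the expected cross-entropy by $0.69$, and the third lowers it by $3.28$.

**Motivation:** Wood et al. (2023) showed that, for a Bregman loss and its centroid combiner,

$$\text{expected risk}=\text{noise}+\text{average bias}+\text{average variance}-\text{diversity}.$$

For a homogeneous ensemble, only the last term depends on the size, and it is at most the average variance. Their experiments show diversity rising smoothly towards this ceiling. The decomposition thus supplies a label-free unit, the variance, in which to measure what one member adds. We ask which laws govern the rise in that unit.

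**Summary of our Results:** The table gives the largest fraction of the variance that the $n$th member can cancel. The first row is classical, and we prove the other two. The constants in $\Theta$ are absolute and explicit.

| Loss | Exchangeable members | Independent members |
|---|---|---|
| Squared | $1/(n-1)^2$ | $1/(n(n-1))$ |
| Worst Bregman loss in dimension $d$ | $\min\{1,\frac d{n-1}\}$ | $\Theta(\sqrt d/n)$, for $n\ge2d$ |
| Cross-entropy, $k$ classes | $\min\{1,\frac{k-1}{n-1}\}$ | $\Theta(\min\{1,\frac{\ln k}n\})$ |

For the $n$th member to cancel more than half the variance, a dependent ensemble of classifiers needs only about $n/2$ classes. An independent one needs exponentially many.

## Notation

We work at one test input unless stated otherwise. Expectations are over the randomness of training.

| Symbol | Description |
|---|---|
| $B_\phi$, $f=\phi^*$ | Bregman divergence, and the conjugate of its generator |
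| $d$, $k$ | Dimension of a prediction, and number of classes |
| $q_i$, $\eta_i=\nabla\phi(q_i)$ | Prediction of member $i$, and its dual coordinate |
| $\bar\eta_S$, $\bar\eta_n$ | Mean of the $\eta_i$ over $S$, and over $[n]=\{1,\dots,n\}$ |
| $V$ | Variance of one member |
| $\mathrm{Div}_n$ | Diversity of the first $n$ members |
| $G_n$ | Gain from the $n$th member |

## 2. Problem Statement: How Fast Can Diversity Grow?

Members are *exchangeable* if their joint law is invariant under permutations. Any fixed pool of models becomes exchangeable when taken in random order. We use *independent* to mean i.i.d. In both cases the noise, average bias and average variance do not depend on the ensemble size.

**Definition 1 (Gain).** For $n\ge2$, the gain from the $n$th member is $G_n=\mathrm{Div}_n-\mathrm{Div}_{n-1}$. It equals the fall in expected risk when that member is added.

**What would count as an answer?** We want the supremum of $G_n/V$ over ensembles with $V>0$. It should need no assumptions beyond those that make the decomposition well defined.

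**Known results for squared loss:** Here $\mathrm{Div}_n=(1-1/n)c$, where $c=\frac12\mathbb E(q_1-q_2)^2$ (cf. Ueda and Nakano, 1996). Independent members have $c=V$. In general $\mathrm{Div}_n\le V$, with equality for a shuffled pool of $n$ models. This gives the first row of the table.

**Known results for other losses:** Mattei and Garreau (2025) prove that expected convex losses of exchangeable ensembles are nonincreasing in the size; see also Marshall and Proschan (1965). This gives $G_n\ge0$. Large-$n$ expansions of the risk are available under regularity conditions, for voting (Cannings and Samworth, 2017) and for averaged logits (Yang et al., 2026, Appendix C.7). Their coefficients and remainders depend on the law of the members, so they do not bound $G_n/V$ uniformly. For scalar predictions, an inequality of Popoviciu (1965) implies $G_n\le V/(n-1)$. We know of no earlier bound of this kind for general losses with $d>1$.

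**Our approach to the problem:** We treat diversity as the training error of a small optimisation problem whose data points are the ensemble members. We then bound the effect of one more data point.

## 3. A Very Short Introduction to Diversity in Dual Coordinates

Let $\phi$ be a generator of Legendre type, so that $\nabla\phi$ maps predictions bijectively onto an open convex set $\Omega\subseteq\mathbb R^d$. Then

$$B_\phi(y,q)=\phi(y)-\langle y,\eta\rangle+f(\eta).$$

The centroid combiner has dual coordinate $\bar\eta_n$. Variance and diversity are therefore Jensen gaps (Banerjee et al., 2005; Wood et al., 2023):

$$V=\mathbb Ef(\eta_1)-f(\mathbb E\eta_1),\qquad \mathrm{Div}_n=\mathbb Ef(\eta_1)-\mathbb Ef(\bar\eta_n).\tag{1}$$

We assume throughout that $\eta_1$ and $f(\eta_1)$ are integrable. We use (1) as a definition for *any* convex $f:\Omega\to\mathbb R$, smooth or not. For exchangeable members,

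$$0=\mathrm{Div}_1\le\mathrm{Div}_2\le\dots\le V.$$

Cross-entropy has $d=k-1$ and $f(\eta)=\ln(1+\sum_{c=1}^de^{\eta^{(c)}})$.

For a nonempty set $S$ of members, define the *total ambiguity*

$$J(S)=\sum_{i\in S}f(\eta_i)-|S|f(\bar\eta_S).$$

Write $J_n=J([n])$, so that $\mathbb EJ_n=n\,\mathrm{Div}_n$.

**Lemma 2 (Ambiguity as a minimum).** *We have $J(S)=\min_h\sum_{i\in S}(f-h)(\eta_i)$, where $h$ ranges over affine functions with $h\le f$. Any $h$ supporting $f$ at $\bar\eta_S$ attains the minimum.*

Indeed, the sum exceeds $J(S)$ by $|S|(f-h)(\bar\eta_S)$. Its terms are nonnegative, so $J$ increases with $S$.

Let $h_0$ support $f$ at $\mathbb E\eta_1$. Put $\kappa_i=(f-h_0)(\eta_i)\ge0$ and $\Delta=J_n-J_{n-1}\ge0$. We will use the following consequences:

$$J(S)\le\sum_{i\in S}\kappa_i,\qquad \mathbb E\kappa_i=V,\qquad \mathbb E\Delta=nG_n+\mathrm{Div}_{n-1}\ge nG_n.\tag{2}$$

## 4. Growth Laws for Bregman Diversity

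Proofs for this section are in Appendix A.

### 4.1 Arbitrary Dependence

The first result concerns a fixed pool of models. It says that sub-ensembles with more than $d$ members retain a definite share of the pool's ambiguity.

**Theorem 3 (Popoviciu's inequality in $d$ dimensions).** *Let $f$ be convex on $\Omega\subseteq\mathbb R^d$, and let $\eta_1,\dots,\eta_m\in\Omega$, with $m>d$. For $1\le r\le m$,*

$$\underbrace{\binom mr^{-1}\sum_{|S|=r}\frac{J(S)}r}_{\text{average sub-ensemble ambiguity}}\ \ge\ \frac{\binom{r-1}d}{\binom{m-1}d}\ \underbrace{\frac{J_m}m}_{\text{pool ambiguity}}.$$

The case $d=1$ is the classical inequality. Taking expectations, and then $r=n-1$ and $m=n$, gives the first growth law.

**Corollary 4 (The linear law).** *For exchangeable members, $\mathrm{Div}_n/\binom{n-1}d$ is nonincreasing for $n>d$. For all $n\ge2$,*

$$G_n\le\min\Big\{1,\frac d{n-1}\Big\}\mathrm{Div}_n\le\min\Big\{1,\frac d{n-1}\Big\}V.$$

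Thus the diversity of a pilot ensemble of $r>d$ members, which needs no labels, bounds the benefit of each larger size. Also, deleting a random member from any pool of $n$ models raises the risk, on average, by at most $d/(n-1)$ times the pool's ambiguity. Theorem 7 will show that these factors are optimal.

### 4.2 What If the Members Are Independent?

The worst case of Corollary 4 is a pool containing exactly one copy of each of several complementary models. Independent sampling cannot arrange this reliably, and the bound improves.

**Theorem 5 (The square-root law).** *Let $f$ be convex on $\Omega\subseteq\mathbb R^d$, and let the members be independent. For $n>d+2$,*

$$\underbrace{\mathbb Ef(\bar\eta_{n-1})-\mathbb Ef(\bar\eta_n)}_{\text{gain}}\ \le\ \frac{4\sqrt{d+2}}{n-d-2}\ \underbrace{\big(\mathbb Ef(\eta_1)-f(\mathbb E\eta_1)\big)}_{\text{variance}}.$$

The proof weights the new member by its statistical leverage among the vectors $(1,\eta_i,f(\eta_i))$. Leverages are bounded whatever the tails of the predictions, which is why first moments suffice.

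**Proposition 6 (Sharpness).** *Let $\Gamma(n,d)$ be the supremum of $G_n/V$ over Bregman losses in dimension $d$ and independent members. Then*

$$\frac{\sqrt d}{16n}\le\Gamma(n,d)\le\frac{14\sqrt d}n\qquad\text{for }n\ge2d.$$

*Moreover, $\Gamma(n,1)=1/(n-1)$, and $\Gamma(n,d)=1$ for $2\le n\le d/2+1$.*

The last statement shows that the square-root law needs $n$ to be at least proportional to $d$.

**Bagging and test distributions:** The upper bounds for independent members, here and in Section 5, also hold for members that are i.i.d. *given* a shared training set $D_0$. Apply them conditionally, and use $\mathbb Ef(\mathbb E[\eta_1\mid D_0])\ge f(\mathbb E\eta_1)$. This covers Bagging, Random Forests and deep ensembles, when combined by the centroid rule. All our upper bounds are linear inequalities, so they also survive averaging over test inputs.

## 5. Understanding Diversity Growth under Cross-Entropy

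We now fix the loss to be cross-entropy with $k=d+1\ge2$ classes, for which the combiner averages logits. Proofs are in Appendix B.

### 5.1 Dependent versus Independent Members

With dependent members, no Bregman loss is more extreme than cross-entropy.

**Theorem 7 (Cross-entropy attains the linear law).** *Over exchangeable members,*

$$\sup G_n/V=\min\{1,d/(n-1)\}.$$

*For $m>d$ and $1\le r\le m$, the infimum of $\mathrm{Div}_r/\mathrm{Div}_m$ is $\binom{r-1}d/\binom{m-1}d$, even over independent members.*

In particular, $k$ is the smallest pilot size whose diversity controls that of every larger size up to a finite factor.

The independent examples in Theorem 7 have diversity far below $V$. Measured against $V$, independence has a much stronger effect here than in Theorem 5.

**Theorem 8 (The logarithmic law).** *For independent members and every $n\ge2$,*

$$G_n\le\frac{11+7\ln k}n\,V.$$

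*Conversely, the supremum of $G_n/V$ over independent members is at least $\frac15\min\{1,(\ln k)/n\}$.*

Summing over $n$ gives $\mathrm{Div}_m-\mathrm{Div}_r\le(11+7\ln k)V\ln(m/r)$ for $r\le m$. Plotted against log-size, the normalised diversity curve has slope $O(\ln k)$.

**Corollary 9 (An exponential separation).** *Consider the least $k$ for which $G_n>V/2$ is possible. For exchangeable members, it is the least integer exceeding $(n+1)/2$. For independent members, it lies between $e^{(n-22)/14}$ and $16^n$.*

### 5.2 What If the Number of Classes Is Unrestricted?

One might hope for a further law that holds for every $k$, such as concavity of the diversity curve. The next result rules this out.

**Theorem 10 (Monotone curves are all approximable).** *Let $0=t_1\le t_2\le\dots\le t_m\le1$ and $\delta>0$. There are a number of classes, a test distribution on at most $m$ inputs, and independent members such that*

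$$|\mathrm{Div}_n/V-t_n|\le\delta\qquad\text{for all }n\le m.$$

*Here $\mathrm{Div}_n$ and $V$ are averaged over the test distribution.*

## 6. Discussion of Related Work

### 6.1 Popoviciu's Inequality

Bencze and Popovici (2008) and Grinberg (2008) give proofs of the scalar inequality, and Grinberg generalises it. Bencze et al. (2010) approach several variables by strengthening the notion of convexity. Theorem 3 keeps ordinary convexity and changes the coefficient.

Our proof uses the standard decomposition into elementary vectors (Rockafellar, 1969), whose one-dimensional form also appears in Grinberg's argument. Hanneke et al. (2025) make a related use of Carathéodory's theorem, for data selection in convex risk minimisation.

### 6.2 Leave-One-Out Arguments

Several ingredients of Theorem 5 have precedents. Forster and Warmuth (2002) use leverages in leave-one-out bounds for regression. Computing second moments with two held-out points goes back at least to Rogers and Wagner (1978). Our bound on the expected leverage resembles the Beta law of Campi and Garatti (2008) for violation probabilities.

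Theorem 8 uses a standard exponential-moment argument (e.g., Zhang, 2006), with a scale chosen to cope with heavy tails. The last example in Proposition 6 uses the neighbourliness of the moment curve (Gale, 1963).

### 6.3 Limitations and Future Work

**Intermediate sizes.** We have not determined the order of $\Gamma(n,d)$ throughout the window $d/2+1<n<2d$. The constants for independent members are not optimised.

**Typical ensembles.** These are worst-case laws. The extremal ensembles depend on $n$, as they must, since $\sum_nG_n\le V$. In Proposition 6 the loss may also depend on $n$. The cross-entropy examples use very large logits, and we make no claim about how closely trained networks approach them.

## 7. Conclusion

Measured against the variance, the value of one more member obeys sharp distribution-free laws. In the worst case it scales as $1/n$, where squared loss would suggest $1/n^2$. The coefficient is $d$ under arbitrary dependence, of order $\sqrt d$ under independence, and of order $\ln k$ for independent classifiers under cross-entropy.

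## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 3

The claim is trivial for $r\le d$, so let $r>d$. Put $\bar\eta=\bar\eta_m$, and consider the pointed polyhedral cone

$$C=\Big\{w\in\mathbb R_{\ge0}^m:\ \sum_iw_i(\eta_i-\bar\eta)=0\Big\}.$$

It is cut out of the orthant by $d$ equations, so each extreme ray has at most $d+1$ nonzero coordinates. Since $\mathbf 1\in C$, we can write $\mathbf 1=\sum_tw^t$, where each $w^t\in C$ has support $T_t$ of size at most $d+1$. Define

$$c_t=\sum_iw_i^t\big(f(\eta_i)-f(\bar\eta)\big).$$

Jensen's inequality gives $c_t\ge0$, and $\sum_tc_t=J_m$.

Fix $S$, and let $w=\sum_{t:T_t\subseteq S}w^t$. This vector lies in $C$, is supported in $S$, and has entries at most $1$. For any affine $h\le f$,

$$\sum_{i\in S}(f-h)(\eta_i)\ge\sum_iw_i(f-h)(\eta_i)=\sum_iw_i\big(f(\eta_i)-h(\bar\eta)\big)\ge\sum_{t:T_t\subseteq S}c_t.$$

By Lemma 2, $J(S)$ is at least the last sum. A uniformly random $r$-set contains $T_t$ with probability at least

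$$\binom r{d+1}\Big/\binom m{d+1}=\frac rm\binom{r-1}d\Big/\binom{m-1}d.$$

Average over $S$ and divide by $r$. ∎

### A.2 Proof of Theorem 5

Write $s=n-1$ and $\rho=d+2$, so that $s\ge\rho\ge3$.

**Step 1: general position.** We may assume that $f$ is strictly convex and that $\eta_1$ has a density. To see this, replace $f$ by $f+\varepsilon\sqrt{1+\|\cdot\|^2}$ and $\eta_i$ by $(1-\varepsilon)\eta_i+\varepsilon U_i$. Here the $U_i$ are fresh independent variables, uniform on a closed ball in $\Omega$.

The quantities in (1) converge as $\varepsilon\to0$, by dominated convergence. Indeed, $f((1-\varepsilon)\bar\eta_j+\varepsilon\bar U_j)$ is bounded below by an affine minorant, and above by $|f(\bar\eta_j)|$ plus the maximum of $|f|$ on the ball.

Let $a_i=(1,\eta_i,f(\eta_i))\in\mathbb R^\rho$. A nonzero linear functional of $(1,\eta,f(\eta))$ vanishes only on a null set of $\eta$. This is clear if its last coefficient is zero, and otherwise it has at most two zeros on each line. Hence any $\rho$ of the $a_i$ are almost surely linearly independent, and $M=\sum_{i\le s}a_ia_i^\top$ is invertible.

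**Step 2: splitting by leverage.** Let $P$ be the orthogonal projection onto the column space of the matrix with rows $a_1,\dots,a_n$. Then $\operatorname{tr}P=\rho$ and $P\mathbf 1=\mathbf 1$. With $\mathcal F=\sigma(\eta_1,\dots,\eta_s)$, define

$$p=\mathbb E[P_{nn}\mid\mathcal F],\qquad w_i=\mathbb E[P_{ni}\mid\mathcal F],\qquad \xi=\Big(\sum_{i\le s}(w_i-1/s)^2\Big)^{1/2}.$$

We have $\sum_{i\le s}w_i=1-p$. Both $p$ and $\xi$ are symmetric functions of $\eta_1,\dots,\eta_s$.

Condition on $\mathcal F$. Let $h$ support $f$ at $\bar\eta_s$, and put $v_i=(f-h)(\eta_i)\ge0$ for $i\le n$. Lemma 2 gives $\sum_{i\le s}v_i=J_s$ and $\Delta\le v_n$. Each $v_i$ is the same linear function of $a_i$, so $Pv=v$. Therefore

$$(1-P_{nn})\Delta\le(1-P_{nn})v_n=\sum_{i\le s}P_{ni}v_i.$$

Since $w_i\le1/s+\xi$, it follows that

$$\mathbb E[(1-P_{nn})\Delta]\le\mathbb E\big[J_s(1/s+\xi)\big].$$

As $J_n$ is symmetric in all $n$ members, $\mathbb E[P_{nn}J_n]=(\rho/n)\mathbb EJ_n$. Hence

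$$\mathbb E[P_{nn}\Delta]=(\rho/n)\,\mathbb E\Delta+\mathbb E[(\rho/n-p)J_s].$$

Adding the last two displays gives

$$(1-\rho/n)\,\mathbb E\Delta\le\mathbb E[J_sW],\qquad W=1/s+\xi+|p-\rho/n|.\tag{3}$$

**Step 3: second moments.** The variable $J_s$ need not be square integrable. We therefore bound $W$ conditionally on one member.

**Lemma 11.** *Almost surely, $\mathbb E[\xi^2\mid\eta_1]\le2\rho/s^2$ and $\mathbb E[(p-\rho/n)^2\mid\eta_1]\le3\rho/s^2$.*

*Proof.* Given $\eta_1$, members $2,\dots,n$ are exchangeable, and $\sum_{i=2}^nP_{ii}=\rho-P_{11}$. Thus

$$(\rho-1)/s\le\mathbb E[p\mid\eta_1]\le\rho/s.\tag{4}$$

Draw a further independent member, and set

$$\alpha=1+a_n^\top M^{-1}a_n,\qquad\beta=1+a_{n+1}^\top M^{-1}a_{n+1},\qquad\gamma=a_n^\top M^{-1}a_{n+1}.$$

The Sherman–Morrison formula gives $P_{ni}=a_n^\top M^{-1}a_i/\alpha$ and $P_{nn}=1-1/\alpha$. Members $n$ and $n+1$ are i.i.d. given $\mathcal F$, so

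$$\sum_{i\le s}w_i^2=\mathbb E\Big[\frac\gamma{\alpha\beta}\Bigm|\mathcal F\Big],\qquad p^2=\mathbb E\Big[\Big(1-\frac1\alpha\Big)\Big(1-\frac1\beta\Big)\Bigm|\mathcal F\Big].\tag{5}$$

Let $H$ be the projection defined like $P$ from all $n+1$ rows, and let $Q=I-H$. By the Woodbury identity, the block of $Q$ on $\{n,n+1\}$ is the inverse of $\begin{pmatrix}\alpha&\gamma\\ \gamma&\beta\end{pmatrix}$. In particular $Q_{nn}>0$, and by symmetry every $Q_{ii}>0$ almost surely. Inverting this block shows that the two integrands in (5) are $R_{n,n+1}$ and $L_{n,n+1}$, where

$$R_{ij}=H_{ij}-\frac{H_{ij}^3}{Q_{ii}Q_{jj}},\qquad L_{ij}=\Big(H_{ii}+\frac{H_{ij}^2}{Q_{jj}}\Big)\Big(H_{jj}+\frac{H_{ij}^2}{Q_{ii}}\Big).$$

Since $H$ and $Q$ are orthogonal projections,

$$H_{ij}^2\le Q_{ii}Q_{jj}\quad(i\ne j),\qquad\sum_{j\ne i}H_{ij}^2=H_{ii}Q_{ii},\qquad\operatorname{tr}H=\rho.\tag{6}$$

Let $N=\{2,\dots,n+1\}$. By (6) and the AM–GM inequality, for $i\ne j$,

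$$\frac{|H_{ij}|^3}{Q_{ii}Q_{jj}}\le\frac{H_{ij}^2}{\sqrt{Q_{ii}Q_{jj}}}\le\frac{H_{ij}^2}2\Big(\frac1{Q_{ii}}+\frac1{Q_{jj}}\Big).$$

Over ordered pairs of distinct elements of $N$, these terms sum to at most $\sum_{i\in N}H_{ii}$. Hence

$$\sum_{i\ne j\in N}R_{ij}\le\mathbf 1_N^\top H\mathbf 1_N\le n.$$

The $L_{ij}$ are nonnegative. Expanding them, summing over all distinct $i,j\in[n+1]$, and using (6) gives

$$\sum_{i\ne j\in N}L_{ij}\le\Big(\rho^2-\sum_iH_{ii}^2\Big)+2\sum_iH_{ii}^2+\sum_iH_{ii}Q_{ii}=\rho^2+\rho.$$

Given $\eta_1$, the members indexed by $N$ are exchangeable, and they form $ns$ ordered pairs. Thus

$$\mathbb E\Big[\sum_{i\le s}w_i^2\Bigm|\eta_1\Big]\le\frac1s,\qquad\mathbb E[p^2\mid\eta_1]\le\frac{\rho(\rho+1)}{ns}.$$

Now $\xi^2=\sum_{i\le s}w_i^2-1/s+2p/s$, so (4) gives the first claim. For the second, (4) gives

$$\mathbb E[(p-\rho/n)^2\mid\eta_1]\le\frac{\rho(\rho+1)-2\rho(\rho-1)+\rho^2}{ns}\le\frac{3\rho}{s^2}.\qquad∎$$

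**Step 4: conclusion.** By (2), the symmetry of $W$, and Lemma 11,

$$\mathbb E[J_sW]\le s\,\mathbb E\big[\kappa_1\,\mathbb E[W\mid\eta_1]\big]\le\big(1+\sqrt{2\rho}+\sqrt{3\rho}\big)V\le4\sqrt\rho\,V.$$

Combining this with (3) and $nG_n\le\mathbb E\Delta$ gives $(n-\rho)G_n\le4\sqrt\rho\,V$. ∎

### A.3 Proof of Proposition 6

**Upper bounds.** Let $n\ge2d$. If $d\ge6$, then $d+2\le4d/3\le2n/3$, and Theorem 5 gives $G_n/V\le14\sqrt d/n$. If $d\le5$, Corollary 4 gives $G_n/V\le2d/n\le14\sqrt d/n$. It also gives $\Gamma(n,1)\le1/(n-1)$.

**Lower bounds.** For bounded members we may use any convex $F:\mathbb R^d\to\mathbb R$ in place of $f$. Mollifying $F$ and adding a small quadratic gives smooth, strongly convex functions that converge to $F$ locally uniformly. Their conjugates are Legendre generators, and the quantities in (1) converge.

All three examples mix ordinary members with a rare dissenter.

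**Lemma 12 (A rare dissenter).** *Let $F\ge0$ be convex and positively homogeneous on $\mathbb R^d$, with $F(x_*)=1$. Let $Z,Z_1,Z_2,\dots$ be bounded and i.i.d., with $F(Z)=0$ almost surely. Put*

$$u_j=\mathbb EF(x_*+Z_1+\dots+Z_j),$$

*and suppose $u_{n-2}>u_{n-1}$. Let each member independently equal $x_*$ with probability $\varepsilon$, and otherwise be a copy of $Z$. Then, for $f=F$,*

$$\liminf_{\varepsilon\to0}G_n/V\ge u_{n-2}-u_{n-1}.$$

*Proof.* By subadditivity, $F$ vanishes on sums of the $Z_i$. Conditioning on the number of dissenters gives $\mathbb EF(\bar\eta_j)=\varepsilon u_{j-1}+O(\varepsilon^2)$ for each fixed $j$. Hence $G_n=\varepsilon(u_{n-2}-u_{n-1})+O(\varepsilon^2)$. Finally, $G_n\le V\le\mathbb EF(\eta_1)=\varepsilon$. ∎

*The case $d=1$.* Take $F(x)=\max(x,0)$, $x_*=1$ and $Z=-1/(n-1)$. Then $u_{n-2}-u_{n-1}=1/(n-1)$.

*The case $d\ge2$ and $n\ge2d$.* Put $b=d-1$ and $x_*=e_d$. Let $Z$ equal each of the "coupons" $e_1,\dots,e_b$ with probability $1/n$, and $0$ otherwise. For an integer $0\le t<b$, let

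$$F(x)=\max\Big\{0,\ x^{(d)}-\min_{I\subseteq[b],\,|I|=b-t}\ \sum_{c\in I}x^{(c)}\Big\}.$$

If $K_j$ counts the distinct coupons among $Z_1,\dots,Z_j$, then $u_j=\Pr(K_j\le t)$. By symmetry among the coupons,

$$u_{n-2}-u_{n-1}=\frac bn\Big(1-\frac1n\Big)^{n-2}\Pr\big(K_{n-2}=t\mid e_b\notin\{Z_1,\dots,Z_{n-2}\}\big).$$

Under this conditioning the draws are still i.i.d. The count is a sum of $b-1$ indicators with nonpositive covariances, so its variance is at most $b/4$. By Chebyshev's inequality, it lies within $\sqrt b$ of its mean with probability at least $3/4$. That interval contains at most $3\sqrt b$ integers, so some $t$ has conditional probability at least $1/(4\sqrt b)$. For this $t$,

$$u_{n-2}-u_{n-1}\ge\frac{\sqrt b}{4en}\ge\frac{\sqrt d}{16n}.$$

*The case $d\ge2n-2$.* Use coordinates $(x,y_0,\dots,y_{2n-4})$ and ignore any others. Let $\mathcal H(y)=(y_{i+j})_{i,j=0}^{n-2}$, and take

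$$F=\max\{0,\ x-\Lambda\,\lambda_{\min}(\mathcal H(y))\},\qquad x_*=(1,0,\dots,0),\qquad Z=(0,1,U,\dots,U^{2n-4}),$$

with $\Lambda>0$ and $U$ uniform on $[0,1]$. Each $Z_i$ contributes a positive semidefinite matrix of rank one. A sum of $n-2$ such matrices is singular, so $u_{n-2}=1$. A sum of $n-1$ is almost surely positive definite, by the Vandermonde determinant. Hence $u_{n-1}\to0$ as $\Lambda\to\infty$. ∎

## Appendix B. Proofs for Section 5

Let $F(x)=\max\{0,x^{(1)},\dots,x^{(d)}\}$. For cross-entropy, $f(\lambda x)/\lambda\to F(x)$ uniformly as $\lambda\to\infty$. Any ratio of diversities, gains or variances attained with $F$ is therefore approached by cross-entropy ensembles with scaled logits.

### B.1 Proof of Theorem 7

Corollary 4 gives one direction of each claim. For the other, take $1\le j\le d$ and partition $[d]$ into nonempty blocks $C_1,\dots,C_j$. Put $x_0=\mathbf 1$ and $x_l=-\mathbf 1_{C_l}$. If $S$ contains $N_l$ copies of $x_l$, and its remaining members are $0$, then

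$$J(S)=N_0-\max\{0,\ N_0-\min_{l\ge1}N_l\}=\min_{0\le l\le j}N_l.$$

For the first claim, take $j=\min\{d,n-1\}$. Shuffle the pool consisting of $x_0,\dots,x_j$ and $n-j-1$ zeros. Then

$$V=\mathrm{Div}_n=\frac1n,\qquad\mathrm{Div}_{n-1}=\frac{n-j-1}{n(n-1)},\qquad\frac{G_n}V=\frac j{n-1}.$$

For the second, take $j=d$. Let independent members equal each $x_l$ with probability $\varepsilon$, and $0$ otherwise. Then

$$\mathrm{Div}_r=d!\binom{r-1}d\varepsilon^{d+1}+O(\varepsilon^{d+2}).$$

Let $\varepsilon\to0$. ∎

### B.2 Proof of the Upper Bound in Theorem 8

The case $n=2$ follows from $G_2\le V$, so let $s=n-1\ge2$. Write $q_{ic}$ for the probability that member $i$ gives to class $c$. Set

$$A_j=\sum_{c=1}^k\prod_{i\le j}q_{ic}^{1/j}\in(0,1],\qquad\bar q_c=A_s^{-1}\prod_{i\le s}q_{ic}^{1/s}.$$

Direct substitution gives

$$J_j=-j\ln A_j,\qquad J_s=\sum_{i\le s}\mathrm{KL}(\bar q\,\|\,q_i),\qquad e^{-\Delta/n}=\frac{A_n}{A_s^{s/n}}=\sum_c\bar q_c\Big(\frac{q_{nc}}{\bar q_c}\Big)^{1/n}.\tag{7}$$

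We bound the two parts of $\Delta=A_n\Delta+(1-A_n)\Delta$ separately.

**Step 1: the part $A_n\Delta$.** Use $\ln x\le x-1$, and then weighted AM–GM:

$$A_n\Delta\le n(A_s^{s/n}-A_n)\le sA_s+1-nA_n=n(1-A_n)-s(1-A_s).$$

Next,

$$1-A_j=\sum_c\Big(\frac1j\sum_{i\le j}q_{ic}-\prod_{i\le j}q_{ic}^{1/j}\Big)$$

is a sum of Jensen gaps of the scalar function $\exp$, at the points $\ln q_{ic}$. Corollary 4 in dimension one gives $s\,\mathbb E(1-A_s)\ge(n-2)\,\mathbb E(1-A_n)$. Since $1-A_n\le J_n/n$,

$$\mathbb E[A_n\Delta]\le2\,\mathbb E(1-A_n)\le2V.\tag{8}$$

**Step 2: choosing a scale for the other part.** Put

$$T=\sum_{i\le n}(\kappa_i+V),\qquad\tau=\max\{n,T\},\qquad\tau_i=\max\{n,\ \kappa_i+nV\}\le\tau.$$

By (2), $\Delta\le J_n\le T\le\tau$. Also $1-A_n\le\min\{1,T/n\}=T/\tau$. Therefore

$$(1-A_n)\Delta\le T\,\frac\Delta\tau\le\sum_{i\le n}(\kappa_i+V)\min\{1,\Delta/\tau_i\}.\tag{9}$$

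The term $i=n$ has expectation at most $2V$. The other $s$ terms have equal expectations, so it suffices to treat $i=1$.

**Step 3: an exponential moment.** Condition on $q_1$, which makes $t=\tau_1\ge n$ a constant. Define

$$p_c=\big(\mathbb E[q_{nc}^{1/t}\mid q_1]\big)^t,\qquad K=\sum_c\bar q_c\ln(\bar q_c/p_c).$$

By (7) and the concavity of $x^{n/t}$, we have $e^{-\Delta/t}\ge\sum_c\bar q_c(q_{nc}/\bar q_c)^{1/t}$. Hence

$$\mathbb E[1-e^{-\Delta/t}\mid q_1,\dots,q_s]\le\sum_c\bar q_c\big(1-(p_c/\bar q_c)^{1/t}\big)\le K/t.\tag{10}$$

Let $M_c=\prod_{i=2}^s(q_{ic}/p_c)^{1/t}$. Independence gives $\mathbb E[M_c\mid q_1]=1$. Dropping the first divergence from $J_s$ in (7),

$$J_s\ge\sum_{i=2}^s\mathrm{KL}(\bar q\,\|\,q_i)=(s-1)K-t\sum_c\bar q_c\ln M_c\ge(s-1)K-t\ln\sum_cM_c.$$

By (2), $\mathbb E[J_s\mid q_1]\le\kappa_1+(s-1)V\le t$. By Jensen's inequality, $\mathbb E[\ln\sum_cM_c\mid q_1]\le\ln k$. Thus

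$$\mathbb E[K/t\mid q_1]\le\frac{1+\ln k}{s-1}.\tag{11}$$

**Step 4: conclusion.** For $x\ge0$ we have $\min\{1,x\}\le\frac e{e-1}(1-e^{-x})$. Combining (8)–(11), and using $s/(s-1)\le2$,

$$nG_n\le\mathbb E\Delta\le4V+2V\,\frac e{e-1}\,\frac s{s-1}\,(1+\ln k)\le(11+7\ln k)V.\qquad∎$$

### B.3 Proofs of the Remaining Statements

Apply Lemma 12 to $F$ with $x_*=\mathbf 1$. Let the coordinates of $Z$ be independent, each equal to $0$ with probability $\pi$ and to $-1$ otherwise. Then $u_j=1-(1-\pi^j)^d$, so

$$u_{n-2}-u_{n-1}=(1-\pi^{n-1})^d-(1-\pi^{n-2})^d.\tag{12}$$

**Lower bound in Theorem 8.** For $n=2$, let $\pi\to0$. For $n\ge3$, take $\pi=k^{-1/(n-2)}$. By the convexity of $x^d$, the value of (12) is at least

$$d\Big(1-\frac1k\Big)^{d-1}\frac{1-\pi}k=\Big(1-\frac1k\Big)^{k-1}(1-\pi)\ge\frac{1-e^{-(\ln k)/n}}e\ge\frac15\min\Big\{1,\frac{\ln k}n\Big\}.\qquad∎$$

**Corollary 9.** Theorem 7 gives the exchangeable case, and Theorem 8 gives the lower bound on $k$ for independent members. For the upper bound, take $d\ge2$ and $\pi=d^{-1/(n-3/2)}$. Then (12) equals

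$$\Big(1-\frac{\sqrt\pi}d\Big)^d-\Big(1-\frac1{d\sqrt\pi}\Big)^d\ge1-\sqrt\pi-e^{-1/\sqrt\pi}.\tag{13}$$

For $d=4^{2n-3}$ we have $\pi=1/16$, so this exceeds $1/2$, and $k=d+1\le16^n$. ∎

**Theorem 10.** For each fixed $n$, the bound (13) tends to $1$ as $d\to\infty$. So, for one sufficiently large $k$ and each $j\in\{2,\dots,m+1\}$, there is a member law with variance $V^{(j)}>0$ and $G_j\ge(1-\delta)V^{(j)}$. Its diversity curve is nondecreasing and lies in $[0,V^{(j)}]$. Hence

$$\big|\mathrm{Div}^{(j)}_n/V^{(j)}-\mathbb 1\{n\ge j\}\big|\le\delta\qquad\text{for all }n.$$

Use this law at the test input $j$. Set $t_{m+1}=1$, and give input $j$ probability proportional to $(t_j-t_{j-1})/V^{(j)}$. The averaged quantities then satisfy

$$\frac{\mathrm{Div}_n}V=\sum_{j=2}^{m+1}(t_j-t_{j-1})\frac{\mathrm{Div}_n^{(j)}}{V^{(j)}},$$

which is within $\delta$ of $t_n$ for every $n\le m$. ∎

## References

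- A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh. Clustering with Bregman divergences. *JMLR* 6, 2005.
- M. Bencze, C. Niculescu and F. Popovici. Popoviciu's inequality for functions of several variables. *J. Math. Anal. Appl.* 365, 2010.
- M. Bencze and F. Popovici. A simple proof of Popoviciu's inequality. *Rev. Anal. Numér. Théor. Approx.* 37, 2008.
- M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.
- T. Cannings and R. Samworth. Random-projection ensemble classification. *JRSS B* 79, 2017.
- J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.* 64, 2002.
- D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.
- D. Grinberg. Generalizations of Popoviciu's inequality. arXiv:0803.2958, 2008.
- S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.
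- A. Marshall and F. Proschan. An inequality for convex functions involving majorization. *J. Math. Anal. Appl.* 12, 1965.
- P.-A. Mattei and D. Garreau. Are ensembles getting better all the time? *JMLR* 26, 2025.
- T. Popoviciu. Sur certaines inégalités qui caractérisent les fonctions convexes. *An. Şti. Univ. "Al. I. Cuza" Iaşi* 11, 1965.
- R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
- W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6, 1978.
- N. Ueda and R. Nakano. Generalization error of ensemble estimators. *Proc. ICNN*, 1996.
- D. Wood, T. Mu, A. Webb, H. Reeve, M. Luján and G. Brown. A unified theory of diversity in ensemble learning. *JMLR* 24, 2023.
- Z. Yang, Y. Miao and B. Bordelon. A scaling theory of multi-epoch pretraining: late-time overfitting and ensembling. arXiv:2611.03590, 2026.
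- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.
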